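# Spiders, Flowers, and Pentagons: Tractable Query Shapes for $\mathcal{EL}$ with Nominals

Claude

*Autonomous unpublished manuscript*

## Abstract

The combined approach for $\mathcal{ELHO}^r_\bot$ rejects unsound matches by means of a fork rule, which identifies different query variables for different matches. We ask what these identifications can do to the shape of a query, and which shapes therefore remain tractable. We consider Boolean conjunctive queries, with both the TBox and the ABox in the input and the query size as the parameter. We define the *fold width* of a query, and show that a recursively enumerable class of queries is fixed-parameter tractable if its fold width is bounded and W[1]-hard otherwise. Our main result is a trichotomy for all minor-closed classes of query graphs. Query answering takes polynomial time if the class omits some subdivided star, and it is NP-complete otherwise. It is W[1]-hard if the class contains all *flowers* (cycles sharing one vertex) or all *pentagon spiders* (subdivided stars with each edge replaced by a five-cycle), and it is fixed-parameter tractable otherwise. In particular, queries whose cycles have length at most four are fixed-parameter tractable, whereas cycles of length five cause W[1]-hardness already at treewidth two.

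## Introduction

Answering conjunctive queries (CQs) is NP-complete both over databases and over knowledge bases in the basic description logics of the $\mathcal{EL}$ family (Baader, Brandt, and Lutz 2005). The usual remedy is to restrict the shape of the query. What is known about such restrictions falls into three groups.

The first group concerns databases. Queries of bounded treewidth can be answered in polynomial time (Chekuri and Rajaraman 2000). For bounded arity and recursively enumerable classes, these are the only tractable cases up to equivalence, unless FPT = W[1] (Grohe, Schwentick, and Segoufin 2001; Grohe 2007). By the excluded grid theorem (Robertson and Seymour 1986), a minor-closed class of query graphs is thus tractable if it omits a planar graph, and W[1]-hard otherwise.

The second group concerns ontologies without nominals. Bienvenu et al. (2013) showed that tractable query classes stay tractable over $\mathcal{ELH}$ knowledge bases, so the same boundary applies there. Barceló et al. (2019) and Feier (2022) characterised the tractable classes of ontology-mediated queries for extensions of $\mathcal{ELH}$ and for guarded rules, counting the ontology as part of the parameter. For OWL 2 QL, Bienvenu et al. (2018) determined the combined effect of treewidth, number of leaves, and ontology depth.

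The third group concerns nominals. Stefanoni, Motik, and Horrocks (2013) extended the combined approach of Lutz, Toman, and Wolter (2009) to $\mathcal{ELHO}^r_\bot$. Their algorithm matches the query in a small model and then filters the matches using a *fork rule*. The work closest to ours is by Stefanoni and Motik (2015), who proved that acyclic queries are NP-hard in this logic, but that trees with all edges directed towards the root are tractable. These results leave open where the boundary lies, and they do not address queries with cycles.

We start from the feature that sets the filter for $\mathcal{ELHO}^r_\bot$ apart: the equalities it derives depend on which variables are matched to auxiliary individuals. A query thus has many quotients, which we call its *folds*. We ask how complicated the folds of a simple query can be. It turns out that a query of treewidth two can have folds of arbitrarily large treewidth, and that the folds determine the parameterised complexity of every recursively enumerable class of queries (Theorem 8).

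We then identify the graphs responsible. A *spider* is a subdivided star, a *flower* consists of cycles sharing one vertex, and a *pentagon spider* is a spider whose edges have been replaced by five-cycles. Our main technical result says that large folds require a large flower or a large pentagon spider as a minor (Theorem 12). Together with a polynomial algorithm for graphs without large spider minors, this classifies all minor-closed classes of query graphs (Theorem 16).

| The class contains | Query answering is |
|---|---|
| not all spiders | in PTime |
| all spiders, but neither all flowers nor all pentagon spiders | NP-complete and fixed-parameter tractable |
| all flowers or all pentagon spiders | NP-complete and W[1]-hard |

Throughout, the entire knowledge base belongs to the input, and the parameter is the size of the query. Proofs not given in the main text are in the appendix.

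## Preliminaries

**Queries and Graphs.** A *structure* is a set of elements with unary facts (over *concepts*) and binary facts (over *roles*). It has an *edge* $x\to y$ if it contains some fact $R(x,y)$, and then $x$ is a *predecessor* of $y$. Its *graph* is the simple undirected graph underlying these edges. A CQ is Boolean and contains no individuals, and we view it as the structure formed by its atoms. A *match* is a homomorphism from a CQ. The *core* of a finite structure is a smallest substructure into which it maps homomorphically.

We use the standard notions of treewidth and minor. A *block* of a graph is a maximal connected subgraph without a cut vertex of its own. A set $W$ of vertices is *well-linked* if any $A,B\subseteq W$ with $|A|=|B|$ are joined by $|A|$ vertex-disjoint paths. A graph of treewidth at least $s$ has a well-linked set of size $s$ (Reed 1997; see Harvey and Wood 2017). The graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour 1986).

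**Description Logic.** A *knowledge base* (KB) $\mathcal K$ consists of an ABox of facts and a normalised $\mathcal{ELHO}^r_\bot$ TBox. The axioms have the forms $\{a\}\sqsubseteq A$, $A\sqsubseteq\{a\}$, $A\sqsubseteq B$, $A\sqsubseteq\bot$, $A_1\sqcap A_2\sqsubseteq A$, $\exists R.A\sqsubseteq B$, $A\sqsubseteq\exists R.B$, $R\sqsubseteq S$, and $\mathsf{range}(R,A)$, with the usual semantics. Deciding $\mathcal K\models q$ is in NP, and satisfiability is in PTime (Stefanoni, Motik, and Horrocks 2013). We therefore consider only satisfiable KBs.

**Parameterised Complexity.** Query answering for a class of CQs is *fixed-parameter tractable* if $\mathcal K\models q$ can be decided in time $f(|q|)\cdot|\mathcal K|^{O(1)}$ for a computable $f$. We use the following lower bounds.

**Fact 1** (Grohe 2007; Marx 2010). *Let $\mathcal C$ be a recursively enumerable class of finite structures of bounded arity whose cores have unbounded treewidth. Deciding whether $A\in\mathcal C$ maps homomorphically into a given $B$ is W[1]-hard with parameter $|A|$. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be done in time $f(A)\cdot|B|^{o(w/\log w)}$, where $w$ is the treewidth of the core of $A$.*

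## Folding Conjunctive Queries

A *marked structure* is a finite structure in which each element is either *named* or *auxiliary*. Homomorphisms between marked structures must preserve both marks. A marked structure is *trim* if each element is reachable from a named one along directed edges.

Stefanoni, Motik, and Horrocks (2013) translate $\mathcal K$ into a datalog program. Let $J_{\mathcal K}$ be the minimal model of this program with equal individuals identified, and mark as auxiliary the individuals $o_{R,A}$ that are not equal to an individual of $\mathcal K$. This structure is computable in polynomial time. It is trim because each $o_{R,A}$ is introduced as a successor of an earlier element. The next definition separates their fork rule from any particular match.

**Definition 2.** Let $X$ be a set of variables of a CQ $q$. Relation $\sim_X$ is the least equivalence on the variables such that $x\sim_X y$ whenever $q$ has edges $x\to x'$ and $y\to y'$ with $x'\sim_X y'$ and $x'\in X$. Set $X$ is *admissible* if it is a union of $\sim_X$-classes and the quotient $q/{\sim_X}$ has no directed cycle, not even a loop, on the classes inside $X$. In that case the *fold* $q_X$ is this quotient, with the classes inside $X$ marked auxiliary and all others marked named.

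A match $\tau$ of $q$ in $J_{\mathcal K}$ passes their filter exactly when the set $X$ of variables sent to auxiliary elements is admissible and $\tau$ factors through $q_X$. Their main theorem thus reads as follows.

**Fact 3** (Stefanoni, Motik, and Horrocks 2013). *$\mathcal K\models q$ if and only if some fold of $q$ maps homomorphically into $J_{\mathcal K}$.*

We also need the usual forest-shaped model. The *unravelling* $I_J$ of a marked structure $J$ consists of the words $au_1\cdots u_n$, $n\ge0$, such that $a$ is named, each $u_i$ is auxiliary, and $a\to u_1\to\dots\to u_n$ in $J$. A word is *anonymous* if $n>0$. Its *type* $\delta(d)$ is its last letter. The facts of $I_J$ are:

- $A(d)$ whenever $A(\delta(d))\in J$;
- $R(d,du)$ whenever $R(\delta(d),u)\in J$ and $u$ is auxiliary;
- $R(d,a)$ whenever $R(\delta(d),a)\in J$ and $a$ is named.

**Lemma 4.** *Let $J$ be a trim marked structure.*

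1. *A CQ has a match in $I_J$ if and only if one of its folds maps homomorphically into $J$.*
2. *One can compute in polynomial time a satisfiable KB that entails, among the CQs over the signature of $J$, exactly those with a match in $I_J$. If each edge of $J$ carries only one role, this KB needs no role inclusions.*

The next two examples show two different ways in which folding increases treewidth.

**Example 5.** Take a variable $z$. For all $1\le i<j\le m$, add two directed paths of lengths $i$ and $j$ that end in $z$, and add edges from their first variables to a new variable $y_{ij}$. The graph of this query consists of cycles that share only $z$.

Let $X$ contain all variables except the $y_{ij}$. The fork rule merges all the directed paths into one path $t_m\to\dots\to t_1\to z$, and $X$ is admissible. In $q_X$, variable $y_{ij}$ is adjacent to $t_i$ and $t_j$. Hence $q_X$ contains a subdivision of $K_m$. ◆

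Long cycles are not needed for this effect.

**Example 6.** For $1\le i\le m$, let $x_{i,0}$ be one and the same variable $z$. For $1\le i,j\le m$, join $x_{i,j-1}$ to $x_{i,j}$ by the two paths
$$x_{i,j-1}\leftarrow p_{i,j}\leftarrow p'_{i,j}\to x_{i,j}\qquad\text{and}\qquad x_{i,j-1}\to y_{i,j}\leftarrow x_{i,j}.$$
Every cycle in the graph of this query has length five.

Let $X$ contain all variables except the $y_{i,j}$. The fork at $z$ merges all $p_{i,1}$, and the fork at $x_{i,j}$ merges $p'_{i,j}$ with $p_{i,j+1}$. By induction on $j$, the variables $p_{i,j}$ and $p'_{i,j-1}$, for all $i$, form a single class $t_j$. Nothing else is merged, and $X$ is admissible. The $m$ paths $x_{i,1},y_{i,2},x_{i,2},\dots,x_{i,m}$ remain disjoint in $q_X$, and each has an edge from each of $t_2,\dots,t_{m+1}$. Hence $q_X$ has a $K_{m,m}$ minor. ◆

Some folds may be redundant in Fact 3, and our width measure disregards them.

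**Definition 7.** A fold $A$ of $q$ is *essential* if $A$ maps homomorphically into each fold of $q$ that maps homomorphically into $A$. The *fold width* $\mathrm{fw}(q)$ is the largest treewidth of the core of an essential fold.

**Theorem 8.** *Let $\mathcal Q$ be a recursively enumerable class of CQs. If $\mathcal Q$ has bounded fold width, then query answering for $\mathcal Q$ is fixed-parameter tractable. Otherwise it is W[1]-hard and, unless ETH fails, cannot be done in time $f(q)\cdot|\mathcal K|^{o(w/\log w)}$ with $w=\mathrm{fw}(q)$.*

The proof treats the folds as a union of CQs and applies the argument that Chen (2014) used for such unions.

Now suppose that each variable $x$ of $q$ occurs in an atom $A_x(x)$ whose concept is used nowhere else. A homomorphism from $q_X$ to $q_Y$ must send the class of $x$ to the class of $x$. It preserves marks, so $X=Y$ and it is the identity. All folds of $q$ are therefore essential cores. With such atoms added, the queries of Example 5 form a W[1]-hard class, and so do those of Example 6. Both classes have treewidth two.

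## Classifying Query Graphs

We next show that, up to minors, these two examples are the only causes of large folds.

**Definition 9.** Let $k\ge3$. The *spider* $S_k$ consists of $k$ paths of length $k$ that share one end. The *flower* $F_k$ consists of $k$ cycles of length $k$ that share one vertex. The *pentagon spider* $P_k$ is obtained from $S_k$ by replacing each edge with two paths, of lengths two and three, between its ends.

Each family increases with $k$ in the minor order, and $S_k$ is a minor of both $F_{k+1}$ and $P_k$.

In a fold, an auxiliary class has at most one predecessor, which we call its *parent*. Named classes have no parent. This makes the classes into a forest. For a class $t$, let $V_t$ be the set of variables that belong to $t$ or to a descendant of $t$.

**Lemma 10.** *Each set $V_t$ is connected in the graph of $q$.*

Let $C$ be a subtree of a graph $G$. A *bridge* of $C$ is a component of $G-V(C)$, or an edge outside $C$ with both ends in $C$. Its *feet* are its neighbours, respectively its ends, in $C$. For a given $k$, put
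$$g=3k^2\qquad\text{and}\qquad L=2g.$$
A bridge is *short* if any two of its feet are at distance at most $L$ in $C$.

**Lemma 11.** *Let $G$ have no $F_k$ minor.*

1. *No connected minor of $G$ has $k$ vertex-disjoint cycles of length at least $g$.*
2. *For each subtree $C$ of $G$, one can compute in polynomial time a set $\Sigma$ of at most $2k$ vertices of $C$ with the following property. Each foot of a bridge that is not short is within distance $L$ of $\Sigma$ in $C$.*

**Theorem 12.** *For each $k$ there is a $w$ such that, if the graph of $q$ has neither $F_k$ nor $P_k$ as a minor, then every fold of $q$ has treewidth at most $w$.*

The intuition is as follows. If the query has small treewidth and a fold does not, then many disjoint paths of the fold connect distant parts of a single branch of the forest. Most of them must bypass a long stretch of that branch. By Lemma 11, this stretch can be chosen so that they advance only in short hops between the subtrees hanging from it. Two variables in subtrees that hang from different classes of the branch are at least three forest edges apart, and a hop takes at least two edges. This is where the pentagons come from. The proof shows that they line up in disjoint chains.

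Theorem 12 gives an algorithm that is exponential only in the query, since one can evaluate each fold separately. For polynomial time we must avoid listing the folds, and we use a decomposition of the query instead.

A graph is *$c$-shallow* if it has no path of length greater than $c$. A *$c$-chain* in $G$ is a sequence of $c$-shallow subgraphs $B_1,\dots,B_n$, called *links*, together with distinct vertices $x_0,\dots,x_n$ such that the following hold.

- Link $B_i$ contains $x_{i-1}$ and $x_i$.
- Links $B_i$ and $B_{i+1}$ share only $x_i$, and nonconsecutive links are disjoint.
- Edges outside the chain meet it only in its *ends* $x_0$ and $x_n$.

**Lemma 13.** *For each $k$ there is a $c$ such that the edges of any connected graph without an $S_k$ minor can be partitioned, in polynomial time, into a $c$-shallow subgraph and at most $c$ many $c$-chains.*

A shallow query can inspect only the last few letters of a word of $I_J$. A chain of shallow queries therefore behaves like a pushdown automaton, and we can apply the standard analysis of pushdown reachability (Caucal 1992; Bouajjani, Esparza, and Maler 1997). Bienvenu et al. (2018) use a stack in a related way for tree-shaped queries with few leaves in OWL 2 QL.

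**Theorem 14.** *For each fixed $k$, one can decide $\mathcal K\models q$ in polynomial time for the CQs whose graph has no $S_k$ minor.*

The matching lower bound is a version of the NP-hardness result for acyclic queries by Stefanoni and Motik (2015). We include a proof because we need to know the graph of the query.

**Proposition 15.** *Deciding $\mathcal K\models q$ is NP-hard for the CQs whose graph is a subdivided star.*

We can now state the classification.

**Theorem 16.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider the problem of deciding $\mathcal K\models q$ for $\mathcal{ELHO}^r_\bot$ KBs and CQs whose graph is in $\mathcal G$.*

1. *If $\mathcal G$ omits some spider, the problem is in PTime. Otherwise it is NP-complete.*
2. *If $\mathcal G$ omits some flower and some pentagon spider, the problem can be solved in time $2^n(|q|+|\mathcal K|)^{O(1)}$, where $n$ is the number of variables of $q$. Otherwise it is W[1]-hard with parameter $|q|$.*

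*Both lower bounds hold without role inclusions, range axioms, and $\bot$.*

*Proof.* The first claim follows from Theorem 14 and Proposition 15, since each subdivided star is a minor of a spider.

For the upper bound in the second claim, we test each of the at most $2^n$ folds for a homomorphism into $J_{\mathcal K}$. This is correct by Fact 3, and each test takes polynomial time by Theorem 12.

If $\mathcal G$ contains all flowers or all pentagon spiders, then it contains the graphs of Example 5 or those of Example 6. Hardness follows from Theorem 8 and the remark after it. These queries can be written with a single role. All marked structures in the reductions then have one role per edge, so the KBs built in Lemma 4 have the stated form. ∎

Neither obstruction in the second claim can be dropped. Pentagon spiders have no $F_6$ minor, because their cycles have length five. Flowers have no $P_3$ minor, because they have no two disjoint cycles.

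Theorem 16 gives polynomial algorithms for paths, cycles, caterpillars, and the subdivisions of any fixed graph, with arbitrary edge directions. It gives W[1]-hardness for outerplanar graphs, for pathwidth two, and for graphs that become forests when one vertex is deleted. It also yields a sharp threshold on cycle length.

**Corollary 17.** *Answering CQs whose graph has no cycle longer than $\ell$ is fixed-parameter tractable for $\ell\le4$, and W[1]-hard for $\ell\ge5$.*

## Conclusion

With nominals, the parameterised complexity of a class of queries is governed by the treewidth of its folds. For minor-closed classes of query graphs, the single boundary known for $\mathcal{ELH}$ splits into two. Spiders mark the limit of polynomial time, unless PTime = NP. Flowers and pentagon spiders mark the limit of fixed-parameter tractability, unless FPT = W[1].

Two questions remain open here. First, we have characterised polynomial time only for minor-closed classes of graphs, and not for arbitrary classes of queries. Second, our lower bounds use TBoxes that grow with the input, so they do not settle the case of a fixed TBox.

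## References

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI*.

Barceló, P.; Feier, C.; Lutz, C.; and Pieris, A. 2019. When is ontology-mediated querying efficient? In *Proc. LICS*. arXiv:2003.07800.

Bienvenu, M.; Kikot, S.; Kontchakov, R.; Podolskii, V.; and Zakharyaschev, M. 2018. Ontology-mediated queries: Combined complexity and succinctness of rewritings via circuit complexity. *J. ACM* 65(5).

Bienvenu, M.; Ortiz, M.; Šimkus, M.; and Xiao, G. 2013. Tractable queries for lightweight description logics. In *Proc. IJCAI*.

Bouajjani, A.; Esparza, J.; and Maler, O. 1997. Reachability analysis of pushdown automata: Application to model-checking. In *Proc. CONCUR*.

Caucal, D. 1992. On the regular structure of prefix rewriting. *Theor. Comput. Sci.* 106(1).

Chekuri, C., and Rajaraman, A. 2000. Conjunctive query containment revisited. *Theor. Comput. Sci.* 239(2).

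Chen, H. 2014. On the complexity of existential positive queries. *ACM Trans. Comput. Log.* 15(1).

Feier, C. 2022. Characterising fixed parameter tractability of query evaluation over guarded TGDs. In *Proc. ICDT*. arXiv:2101.11727.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1).

Grohe, M.; Schwentick, T.; and Segoufin, L. 2001. When is the evaluation of conjunctive queries tractable? In *Proc. STOC*.

Harvey, D. J., and Wood, D. R. 2017. Parameters tied to treewidth. *J. Graph Theory* 84(4).

Lutz, C.; Toman, D.; and Wolter, F. 2009. Conjunctive query answering in the description logic $\mathcal{EL}$ using a relational database system. In *Proc. IJCAI*.

Marx, D. 2010. Can you beat treewidth? *Theory of Computing* 6.

Reed, B. A. 1997. Tree width and tangles: A new connectivity measure and some applications. In *Surveys in Combinatorics*. Cambridge University Press.

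Robertson, N., and Seymour, P. D. 1986. Graph minors. V. Excluding a planar graph. *J. Comb. Theory B* 41(1).

Stefanoni, G., and Motik, B. 2015. Answering conjunctive queries over $\mathcal{EL}$ knowledge bases with transitive and reflexive roles. In *Proc. AAAI*. arXiv:1411.2516.

Stefanoni, G.; Motik, B.; and Horrocks, I. 2013. Introducing nominals to the combined query answering approaches for $\mathcal{EL}$. In *Proc. AAAI*. arXiv:1303.7430.

## Appendix: Additional Proofs

### Proof of Lemma 4

(1) Let $h$ be a match of $q$ in $I_J$, and let $X$ contain the variables with anonymous images. An anonymous word has exactly one predecessor. By induction on the derivation, $x\sim_X y$ therefore implies $h(x)=h(y)$, so $X$ is a union of classes. An edge into an anonymous word increases the length by one, so there is no directed cycle on the classes inside $X$. Thus $X$ is admissible, and $\delta\circ h$ induces a homomorphism from $q_X$ to $J$.

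Conversely, let $\tau$ map $q_X$ into $J$. We define $h$ on the classes, parents first.

- If $t$ is named, let $h(t)=\tau(t)$.
- If $t$ is auxiliary and has no parent, let $h(t)$ be any word of type $\tau(t)$. One exists because $J$ is trim.
- If $t$ has parent $s$, let $h(t)=h(s)\tau(t)$.

Then $\delta\circ h=\tau$. Each edge of $q_X$ either ends in a named class or leads from a parent to its child, so $h$ preserves all facts.

(2) Take a fresh concept $C_u$ for each element $u$ of $J$ and a fresh role $R_{uv}$ for each edge $u\to v$. The KB contains:

- $\{a\}\sqsubseteq C_a$ and $C_a\sqsubseteq\{a\}$ for each named $a$;
- $C_u\sqsubseteq A$ for each fact $A(u)$;
- $C_u\sqsubseteq\exists R_{uv}.C_v$ and $R_{uv}\sqsubseteq R$ for each fact $R(u,v)$.

If we interpret the fresh symbols according to types, $I_J$ becomes a model of this KB. By induction on the length of words, $I_J$ maps homomorphically into every model. Hence the KB entails exactly the CQs with a match in $I_J$. If $R$ is the only role on the edge $u\to v$, we can use $R$ in place of $R_{uv}$. ∎

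### Proof of Theorem 8

There are finitely many folds, so each fold receives a homomorphism from an essential one. By Fact 3, $\mathcal K\models q$ therefore holds if and only if the core of some essential fold maps into $J_{\mathcal K}$. These cores, and optimal tree decompositions for them, can be computed from $q$ alone. Dynamic programming then decides entailment in time $f(|q|)\cdot|\mathcal K|^{O(\mathrm{fw}(q)+1)}$.

Now let the fold width be unbounded. For each $q\in\mathcal Q$, compute an essential fold $A_q$ whose core has treewidth $\mathrm{fw}(q)$. Reading the two marks as unary predicates, we obtain a class to which Fact 1 applies. Given an instance $(A,B)$ of its homomorphism problem, enumerate $\mathcal Q$ until a query $q$ with $A_q=A$ appears. The time for this depends only on $A$.

Let $J_0$ be the product $A\times B$, restricted to the pairs $(t,b)$ such that $b$ carries the mark of $t$. Give $(t,b)$ the mark of $t$. Then $J_0$ maps into $A$, and $A$ maps into $J_0$ if and only if it maps into $B$. Suppose that some fold $A'$ of $q$ maps into $J_0$. Then $A'$ maps into $A$. As $A$ is essential, $A$ maps into $A'$ and hence into $J_0$. Thus some fold of $q$ maps into $J_0$ if and only if $A$ maps into $B$.

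To make $J_0$ trim, add a named element with edges, in a fresh role, to all auxiliary elements. Each variable of $q$ occurs in an atom, so no homomorphism from a fold uses this element. Lemma 4 now gives a KB of size polynomial in $|A|\cdot|B|$ that entails $q$ if and only if $A$ maps into $B$. Both lower bounds follow from Fact 1. ∎

### Proof of Lemma 10

We first show that any two variables $x,y$ of a class $t$ are joined by a path inside $V_t$. We use induction on the derivation of $x\sim_X y$, where only the fork rule needs an argument. Let $x\to x'$ and $y\to y'$, where $x'$ and $y'$ belong to an auxiliary class $t'$ and are joined inside $V_{t'}$. Then $t$ is the parent of $t'$, so $V_{t'}\subseteq V_t$, and the two edges extend the path to $x$ and $y$.

Each class with a parent contains a variable adjacent to a variable of that parent. Together with the first claim, this connects each variable of $V_t$ to $t$ inside $V_t$. ∎

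### Proof of Lemma 11

We first prove the following claim.

(∗) *A connected graph $H$ with $|E(H)|-|V(H)|+1\ge k$ and no cycle shorter than $g$ has an $F_k$ minor.*

Delete edges that lie on cycles until $|E|-|V|+1=k$, and then repeatedly delete vertices of degree one. What remains is a subdivision of a connected multigraph of minimum degree at least three, and this multigraph has at most $3k-3$ edges. Call such an edge *light* if it stands for a path of length less than $k$. A cycle of light edges would have length less than $g$ in $H$, so the light edges extend to a spanning tree. Contract this tree. The other $k$ edges become cycles of length at least $k$ that share exactly one vertex. This proves (∗).

(1) Suppose that a connected minor has $k$ such cycles. Remove one edge from each, extend the resulting paths to a spanning tree, and put the $k$ edges back. The given cycles are disjoint and span the cycle space of the resulting graph, so they are its only cycles. By (∗), there is an $F_k$ minor, a contradiction.

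(2) Discard the components of $G-V(C)$ without feet, and contract each other component to a vertex. Choose a *base foot* for each bridge. Let $H$ be the spanning tree that consists of $C$ and the edge from each contracted component to its base foot. Add further edges of the contracted graph to $H$ for as long as this is possible without creating a cycle shorter than $g$. By (∗), fewer than $k$ edges are added.

Let $\Sigma$ contain the ends in $C$ of the added edges, and the base feet of the contracted components incident with an added edge. Then $|\Sigma|\le2k$. A path of $H$ between two vertices of $C$ can leave and re-enter $C$ only at vertices of $\Sigma$. So if two vertices of $C$ are within distance $g$ in $H$, then either they are within distance $g$ in $C$, or both are within distance $g$ of $\Sigma$ in $C$.

By the maximality of $H$, each foot of a bridge is within distance $g$ of the base foot in $H$. If all feet are within distance $g$ of the base foot in $C$, the bridge is short. Otherwise the base foot is within distance $g$ of $\Sigma$ in $C$, and so each foot is within distance $2g=L$ of $\Sigma$. ∎

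### Proof of Theorem 12

Let $G$ be the graph of $q$, and let $Q$ be the graph of a fold. We use the constants
$$\lambda=gL,\qquad D_0=(k+1)\lambda,\qquad D=k(D_0+2L+1),\qquad M=D_0+2L+1+k\lambda.$$

**Zones.** Let $t_0$ be an auxiliary class, and let $t_0,t_1,\dots,t_N$ list $t_0$ and its auxiliary ancestors from the bottom up. We call these classes the *spine*, and their members *spine variables*. Let $T$ be the tree formed by $t_N$ and its descendants. Let $r$ be the parent of $t_N$, if there is one; it is a named class. Every edge of $Q$ between two classes of $T$ is an edge of $T$.

The sets $V_t$ with $t\in T$ are connected by Lemma 10, and any two are nested or disjoint. Working from the leaves upwards, we can therefore choose a spanning tree $C$ of $G[V_{t_N}]$ in which each of these sets is connected.

The *zone* of a class $s\in T$, and of each of its variables, is the least $i$ with $s\subseteq V_{t_i}$. The edges of $C$ project to edges of $T$, which gives the following properties.

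- **(Z1)** The ends of an edge of $C$ lie in the same zone, or they are spine variables in consecutive zones.
- **(Z2)** If $s\in T$ is not on the spine, then $V_s$ lies in one zone and contains no spine variable.

An *excursion* is a path of $Q-r$ of length at least two that meets $T$ exactly in its two ends. For each inner class $u$ of an excursion, $V_u$ is connected and disjoint from $V(C)$. These sets therefore all lie in one component of $G-V(C)$, which has a foot in each end of the excursion. We say that the excursion *uses* this component.

A path of $Q-r$ with both ends in $T$ is *slow* if all of its excursions use short components. By (Z1), the zones of consecutive $T$-classes on a slow path differ by at most $L$.

**Lemma 18.** *For each integer $a$, there are fewer than $M$ disjoint slow paths between the zones at most $a$ and the zones at least $a+D$.*

*Proof.* Suppose that there are $M$ such paths. We construct a $P_k$ minor in four steps.

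*Step 1: an interval without long cycles.* For $0\le j<k$, let $a_j=a+j(D_0+2L+1)$ and $b_j=a_j+D_0$. Let $H_j$ be the minor of $G$ that consists of $C$ and of all short components with a foot in the zones $[a_j,b_j]$. Each such component is contracted to a vertex adjacent to its feet.

Extend $C$ to a spanning tree of $H_j$ by joining each contracted component to a foot in $[a_j,b_j]$. All variables on a fundamental cycle then lie in the zones $[a_j-L,b_j+L]$. The same holds for any cycle of $H_j$, since it is a sum of fundamental cycles. These intervals are disjoint for different $j$, and no short component belongs to two of the $H_j$. By Lemma 11(1), some $H=H_j$ has no cycle of length at least $g$. We fix this $j$.

Two vertices in one block of $H$ are adjacent or lie on a common cycle. Hence
$$\text{two variables in one block of }H\text{ are within distance }\lambda\text{ in }C.\tag{1}$$
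Moreover, each cut vertex of $H$ is a variable, since deleting a contracted component leaves $H$ connected.

*Step 2: lifting the paths.* Traverse each of the $M$ paths from its low end. Stop at the first $T$-class of zone at least $b_j$, and keep the part from the last preceding $T$-class of zone at most $a_j$. All $T$-classes of this subpath lie in the zones $[a_j-L,b_j+L]$. Since $D_0>L$, each of its excursions has an end in $[a_j,b_j]$, and so uses a component present in $H$.

At most $D_0+2L+1$ of these subpaths meet the spine. At least $k\lambda$ therefore avoid it. Let $\rho$ be one of them. The sets $V_s$ for the $T$-classes $s$ on $\rho$, together with the components used by $\rho$, form a connected set in $H$. Within this set, choose a path $\pi_\rho$ from a variable of zone at most $a_j$ to a variable of zone at least $b_j$. By (Z2), $\pi_\rho$ contains no spine variable.

*Step 3: disjoint tails.* Write $Z=V_{t_{a_j}}$, which is the set of variables of zone at most $a_j$. Let $U$ be the union of the blocks of $H$ that meet $Z$. Since $Z$ is connected, so is $U$. Each component of $H-U$ has exactly one neighbour in $U$, for otherwise some cycle would contain both an edge of $U$ and a vertex outside $U$.

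By (1), all variables of $U$ have zone at most $a_j+\lambda<b_j$. Thus $\pi_\rho$ starts in $U$ and ends outside $U$. Let $y_\rho$ be its last vertex in $U$. This is a cut vertex of $H$, and hence a variable. It is not in $Z$, since all neighbours of $Z$ lie in $U$. By (1), it is within distance $\lambda$ of $Z$ in $C$.

The path in $T$ from the class of $y_\rho$ to a class inside $Z$ passes through the spine. Hence at most $\lambda$ classes $s\in T$ off the spine satisfy $y_\rho\in V_s$, and $\rho$ contains one of them. As the paths $\rho$ are disjoint, at most $\lambda$ of them give the same $y_\rho$. We can thus choose $k$ paths whose vertices $y_\rho$ are distinct. After these vertices, the corresponding paths $\pi_\rho$ run in distinct components of $H-U$.

*Step 4: pentagons.* Consider one of these $k$ paths. From $y_\rho$ onwards, $\pi_\rho$ passes through a sequence of distinct blocks $B_1,\dots,B_n$. It enters $B_i$ at $y_{i-1}$ and leaves it at $y_i$, where $y_0=y_\rho$ and $y_n$ is the end of the path. Each $y_i$ is a variable. Apart from $y_0$, these blocks lie in the component of $H-U$ that contains $y_n$.

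The zone increases by at least $D_0-\lambda=k\lambda$ from $y_0$ to $y_n$, and by (1) it changes by at most $\lambda$ in each block. So for at least $k$ indices $i$, the variables $y_{i-1}$ and $y_i$ lie in different zones.

For such an $i$, let $\gamma$ be the path of $C$ from $y_{i-1}$ to $y_i$. It lies in $B_i$, as does any path between two vertices of this block. By (Z1), $\gamma$ has an edge $pp'$ between two spine variables. Since $\pi_\rho$ avoids $p$ and $p'$, it has a subpath in $B_i$ that joins a vertex $x$ of $\gamma$ before this edge to a vertex $x'$ of $\gamma$ after it, and is otherwise disjoint from $\gamma$.

The part of $\gamma$ from $x$ to $x'$ has length at least three. The subpath has length at least two, because all edges of $H$ between variables belong to the tree $C$. By deletions and contractions, we can thus turn $B_i$ into two paths of lengths two and three between $y_{i-1}$ and $y_i$.

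Do this for $k$ indices, and contract the part of $\pi_\rho$ in each other block. This yields a chain of $k$ pentagons that starts at $y_\rho$. The $k$ chains are disjoint, and each meets $U$ only in its first vertex. Contracting $U$ gives $P_k$, a contradiction. ∎

**Bounding the treewidth.** As $F_k$ is planar, $G$ has a tree decomposition with bags of size at most some $w_0$ that depends only on $k$. Replace each bag by the set of classes $t$ such that $V_t$ meets the bag. By Lemma 10, this is a tree decomposition of $Q$. Each new bag is the union of at most $w_0$ *branches*, where a branch consists of a class and all its ancestors.

Suppose that $Q$ has a well-linked set $W$ of size $3s$, with $s$ sufficiently large in terms of $k$. As in any tree decomposition, there is a bag $Y$ such that each component of $Q-Y$ contains at most half of $W$. Group the members of $W$ by these components, treating the members of $W\cap Y$ as singletons. The groups can be split into two parts with at least $s$ members each. Indeed, either one group has at least $s$ members, or we can collect groups until we have between $s$ and $2s$ members.

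There are $s$ disjoint paths between the two parts, and each of them meets $Y$. Some branch therefore meets at least $s/w_0$ of them. A branch contains at most one named class. Hence there is a spine $t_0,\dots,t_N$ that contains a set $W'$ of at least $s/w_0-1$ classes joined to $W$ by disjoint paths. We use $T$, $C$, $r$, and the zones of this spine.

Any disjoint sets $A,B\subseteq W'$ of size $4M$ are joined by $2M$ disjoint paths in $Q$. To see this, go from $A$ to $W$ and from $B$ to $W$ along the paths just found, and connect the two sets of endpoints using well-linkedness. This gives $4M$ walks from $A$ to $B$, and each vertex lies on at most two of them. A set that separates $A$ from $B$ thus has at least $2M$ vertices, and Menger's theorem applies.

Call a zone *clean* if every component of $G-V(C)$ with a foot in it is short. By Lemma 11(2) and (Z1), at most $2k(2L+1)$ zones are not clean. For large $s$, some interval of clean zones therefore contains $2D+8M$ members of $W'$. Go through these from the bottom up: skip $D$ of them, put the next $4M$ into $A$, skip another $D$, and put the next $4M$ into $B$. Let $\alpha$ and $\beta$ be the least and the greatest zone in $A$. All zones in $[\alpha-D,\beta+D]$ are clean, and all members of $B$ have zones above $\beta+D$.

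Take $2M$ disjoint paths from $A$ to $B$. At least $2M-1$ of them avoid $r$. Stop each of these at its first $T$-class of zone at most $\alpha-D$ or at least $\beta+D$. The resulting paths are slow, since each of their excursions starts in a clean zone. At least $M$ of them stop on the same side, which contradicts Lemma 18.

The size of a well-linked set in $Q$ is thus bounded in terms of $k$, and hence so is the treewidth of $Q$. ∎

### Proof of Lemma 13

After increasing $k$ by one, we may assume that $G$ has neither $S_k$ nor $F_k$ as a minor. In this proof, "bounded" means bounded in terms of $k$.

Take a depth-first search tree of $G$. Let $C$ be the subtree formed by the root and by all vertices whose subtree has height at least $k$. Fewer than $k$ vertices of $C$ have no child in $C$, since otherwise contracting $C$ would produce an $S_k$ minor. Hence $C$ has at most $k$ leaves.

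Each component of $G-V(C)$ is spanned by a depth-first search tree of height less than $k$, so its paths have fewer than $2^k$ vertices. Consequently, a subgraph of $G$ that contains at most $b$ vertices of $C$ is $(b+1)2^k$-shallow.

Let $\Sigma$ be as in Lemma 11(2). Let $Z$ contain the vertices of $C$ that are within distance $L$ of $\Sigma$ in $C$ or whose degree in $C$ is not two. As $C$ has at most $k$ leaves, $Z$ has bounded size and $C-Z$ consists of a bounded number of paths. Each bridge with a foot outside $Z$ is short. Call a vertex $x$ of $C-Z$ a *joint* if no short bridge has feet in both components of $C-x$.

We claim that any $\ell=k(gL+2L+1)$ consecutive vertices on a path of $C-Z$ include a joint. Suppose not. Among these vertices, choose $k$ subpaths of length $gL$ at pairwise distance more than $2L$. Consider one of them, with ends $x$ and $x'$. Add to $C$ all short bridges with feet on both sides of one of its inner vertices, contracting those that are components.

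No single vertex separates $x$ from $x'$ in this graph, so the two lie on a common cycle. This cycle has length at least $g$, because each bridge spans distance at most $L$ in $C$. All feet of the added bridges are within distance $L$ of the subpath, and hence so are all vertices of $C$ on the cycle. The $k$ cycles obtained in this way are therefore disjoint, which contradicts Lemma 11(1). This proves the claim.

Now let $x_0,\dots,x_n$, with $n\ge1$, be the joints of one path of $C-Z$, in order. A bridge with a foot strictly between $x_0$ and $x_n$ is short, so all its feet lie on the segment of $C$ between two consecutive joints. Assign each such bridge, with its edges to its feet, to one such segment. Let $B_i$ be the segment from $x_{i-1}$ to $x_i$ together with its bridges. Each $B_i$ has at most $\ell+1$ vertices in $C$, so these subgraphs form a chain with shallow links.

We obtain at most one chain from each path of $C-Z$. The remaining edges meet $C$ only in $Z$ and in at most $2\ell$ vertices of each such path, so they form a shallow subgraph. All steps take polynomial time. ∎

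### Proof of Theorem 14

Let $J=J_{\mathcal K}$ and $I=I_J$. By Fact 3 and Lemma 4(1), we must decide whether $q$ has a match in $I$. We may assume that $q$ is connected. Decompose its graph by Lemma 13, and assign each atom to a part that contains its variable or its edge.

We represent relations on $I$ by nondeterministic finite automata. Such an automaton reads a tuple of words in parallel from left to right, with the shorter words padded at the end. For a query $p$ with distinguished variables $x_1,\dots,x_m$, let $p(I)$ be the set of tuples to which the matches of $p$ send these variables.

**Shallow queries.** The *window* of a word consists of its last $c+2$ letters, or of the whole word if it is shorter. The *profile* of a tuple $(d_1,\dots,d_m)$ records the window of each $d_i$. It also records all quadruples $(i,a,j,b)$ with $0\le a,b\le c$ such that deleting the last $a$ letters of $d_i$ and the last $b$ letters of $d_j$ leaves the same nonempty word.

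For fixed $c$ and $m$, there are polynomially many profiles. Each is a conjunction of a constant number of conditions that automata of polynomial size can check. So we can construct an automaton for each profile, and find a tuple of polynomial length with that profile if there is one.

**Lemma 19.** *Fix $c$ and $m$, and let $p$ be a query with a $c$-shallow graph and $m$ distinguished variables. Membership in $p(I)$ depends only on the profile of a tuple, and the profiles that occur in $p(I)$ can be listed in polynomial time.*

*Proof.* Let $h$ be a match of $p$. A *cluster* is a connected component of the subgraph induced by the variables with anonymous images. The image of a cluster contains a word $e$, its *top*, such that every word in the image extends $e$ by at most $c$ letters.

An edge that enters the cluster from outside starts at a variable with a named image, and so forces $|e|=2$. An edge that leaves the cluster ends at a variable with a named image, and whether its atoms hold depends only on types. So if $|e|>2$, we can *move* the cluster: replacing the prefix $e$ by any word of the same type yields another match. Different clusters can be moved independently.

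Suppose that $h$ sends the distinguished variables to $\vec d$, and that $\vec d'$ has the same profile. If $d_i$ is named, then $d_i=d'_i$. Consider a cluster that contains $x_i$. Its top $e$ arises from $d_i$ by deleting $a\le c$ letters. Let $e'$ arise from $d'_i$ in the same way. If $|e|=2$, the window shows that $d_i=d'_i$, and so $e=e'$. Otherwise $e'$ has the type of $e$, and we move the cluster to $e'$. If the cluster also contains $x_j$, then $d_j=ev$ with $|v|\le c$, and the profile gives $d'_j=e'v$. Treating all clusters in this way shows that $\vec d'\in p(I)$.

It remains to test a given tuple $\vec d$ of polynomial length. Fix a shortest word of each type. Each cluster that has no distinguished variable and whose top is longer than two letters can be moved to one of these words. It thus suffices to search among the words that extend, by at most $c$ letters, one of these fixed words, a word of length at most two, or a prefix of some $d_i$. They induce a substructure of $I$ of polynomial size. Since $p$ has treewidth at most $c$, the test takes polynomial time. ∎

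**Chains.** Let $p$ be a link with distinguished variables $x_{i-1}$ and $x_i$, and consider a profile that occurs in $p(I)$. There are two cases.

- The profile contains a quadruple $(1,a,2,b)$. This quadruple and the two windows determine all other quadruples. A pair therefore has this profile exactly when it has these windows and its second word arises from the first by replacing the last $a$ letters with $b$ prescribed letters.
- The profile contains no such quadruple. Then a witnessing match does not put the two variables in one cluster. The moves in the proof of Lemma 19 can be made separately, so $p(I)$ contains every pair with these two windows.

We construct a pushdown machine of polynomial size whose stack holds the image of the current variable $x_i$. For each link in turn, it chooses a profile in the relation of that link and checks the first window. In the first case, it then replaces the last $a$ letters. In the second case, it erases the stack and writes an arbitrary word of $I$. Finally, it checks the second window.

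Each transition pushes or pops at most one letter. No test for an empty stack is needed, since the bottom letter is the only named one. For $d\in I$, the machine can run from its initial state with stack $d$ to its final state with stack $d'$ exactly when the chain has a match that sends its ends to $(d,d')$.

Call a pair of states *balanced* if the machine can get from the first to the second, starting and ending with an empty stack. These pairs can be computed in polynomial time. One starts with the identical pairs and the transitions that leave the stack unchanged, and closes under composition and under enclosing in a matching push and pop.

Split a run at a moment when the stack is lowest, say in state $s$ with stack $w$. Then $d=wu$ and $d'=wv$. The first part of the run pops the letters of $u$ and the second part pushes those of $v$, in both cases with balanced runs in between. Hence the possible words $u$ and $v$ form languages $U_s$ and $V_s$ that are accepted by finite automata on the states of the machine. The relation of the chain is
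$$\bigcup_s\{(wu,wv)\in I^2 : u\in U_s,\ v\in V_s\}.$$
An automaton of polynomial size accepts it. This automaton reads a common prefix, guesses $s$, and runs the automata for $U_s$ and $V_s$ in parallel, checking throughout that both words are in $I$.

**The whole query.** There are at most $c$ chains. Distinguish their at most $2c$ ends in the remaining shallow part of $q$. By Lemma 19, the relation of that part is accepted by an automaton of polynomial size. The parts share no other variables. Hence $q$ has a match if and only if these at most $c+1$ automata accept a common assignment to the ends. Their product has polynomial size, and we test it for emptiness. ∎

### Proof of Proposition 15

Let $\varphi$ be a formula in conjunctive normal form with propositional variables $1,\dots,m$. We define a trim marked structure $J$ with a single role. Its named elements are $a$ and an element $s_j$ for each clause $j$. Its auxiliary elements are $o$ and the pairs $(i,b)$ with $1\le i\le m$ and $b\in\{0,1\}$. The edges are:

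- $a\to(m,b)$, $(i,b)\to(i-1,b')$ for $i>1$, and $(1,b)\to o$, for all $b$ and $b'$;
- $(i,b)\to s_j$ whenever setting variable $i$ to $b$ satisfies clause $j$;
- $s_j\to s_j$ for each $j$.

Concept $B$ holds at $o$. Concept $E$ holds at each $s_j$. Concept $A_j$ holds at $s_j$ and at all auxiliary elements.

The query contains $B(z)$. For each clause $j$, let $x_{j,0}=z$, and for $1\le i\le m$ add the edges
$$x_{j,i-1}\leftarrow x'_{j,i}\to y_{j,i}\leftarrow x_{j,i}$$
and the atom $A_j(y_{j,i})$. Finally, add $E(x_{j,m})$. The graph of this query is a subdivided star.

A match in $I_J$ sends $z$ to a word $d_0=a(m,b_m)\cdots(1,b_1)o$. Let $d_i$ be its prefix ending in $(i,b_i)$, and fix a clause $j$. If $y_{j,1},\dots,y_{j,i-1}$ have anonymous images, then uniqueness of predecessors forces $x_{j,i-1}\mapsto d_{i-1}$ and $x'_{j,i}\mapsto d_i$. If all $y_{j,i}$ had anonymous images, then $x_{j,m}$ would be sent to $d_m$, where $E$ fails. So there is a first $i$ for which $y_{j,i}$ has a named image. This image satisfies $A_j$, so it is $s_j$, and hence $(i,b_i)\to s_j$. Thus $b_1,\dots,b_m$ satisfies every clause.

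Conversely, given a satisfying assignment, define $d_0,\dots,d_m$ in the same way and send $z$ to $d_0$. For each clause $j$, choose a variable $i$ whose value satisfies it. For $l<i$, send $x'_{j,l}$ and $x_{j,l}$ to $d_l$, and send $y_{j,l}$ to $d_{l-1}$. Send $x'_{j,i}$ to $d_i$, and send all later variables of this path to $s_j$. This is a match. Lemma 4(2) turns $J$ into the required KB. ∎
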